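# A TEN-ARC COUNTEREXAMPLE TO INTEGRALITY OF THE TREK-IDENTIFICATION LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturma and Drton conjectured that the two-commodity flow program behind their latent-subgraph criterion has an integer optimum whenever its value reaches the upper bound $|Z|+|P|$. Korea Superintelligence Labs refuted this with an instance on eight nodes and twelve arcs. We give a simpler refutation, using a new instance on eight nodes and ten arcs. Six paths cover each node twice, so the relaxation has value 3. The integer optimum is 2, because each admissible path to one target occupies both parents of another. The proof uses only the constraints of the program and needs no computation or case distinction. The same reasoning recovers the earlier theorem for its original instance, where $|Z|=|P|=1$. A separate argument shows that every counterexample has at least eight nodes and ten arcs.

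## 1. Introduction

**1.1. Path systems and identification.** The latent-subgraph criterion of Sturma and Drton [1] is a sufficient condition for identifying effects in a linear structural equation model with latent variables. To test it, one looks for vertex-disjoint directed paths from a set $Y_\mathrm{a}$ of sources to all nodes of two target sets $Z$ and $P$. The paths to $Z$ must stay in a given subgraph. In [1] this task is written as an integer linear program whose objective is at most $|Z|+|P|$.

**1.2. The conjecture and its refutation.** Conjecture 4.3 of [1] asserts that if the linear relaxation attains $|Z|+|P|$, then so does some integer point. Korea Superintelligence Labs [2, Theorems 3.1–3.3] disproved it with an instance $\mathcal C$ built on a $2\times2$ grid, which has fractional optimum 2 and integer optimum 1. We know of no other refutation.

The integer bound in [2] is proved by a decision procedure applied to 79 constraints in 32 unknowns. Remark 3.4 of that paper also gives an argument by hand. It lists the paths to one target, follows the possible continuations of a path to the other, and then applies the correspondence between integer points and path systems from [1, Theorem 4.1].

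We take from [2] the plan of giving the restricted commodity two paths, each of which blocks the other commodity. Putting weight $1/2$ on conflicting paths is an older device, familiar from the grid example of Garg, Vazirani and Yannakakis [3]. What is new here is an instance in which the blocking can be seen at a single node. There are two targets in $P$, one for each path to $Z$, and each such path contains all the parents of its associated target. No path to $P$ has to be followed.

**1.3. Results.** Section 3 presents an acyclic instance $\mathcal B$ with eight nodes, ten arcs, $|Z|=1$ and $|P|=2$. We prove:

- its relaxation attains $|Z|+|P|=3$ at a half-integral point (Theorem 3.1);
- its integer optimum is 2 (Theorem 3.2);
- hence the conjecture is false, with a gap of exactly 1 (Theorem 3.3).

The refutation is complete at that point. Section 4 applies the same reasoning to $\mathcal C$, which gives the main theorem of [2] exactly as stated there (Theorem 4.1). It also treats a two-layer graph of the kind used in [1], with sources in the first layer and targets in the second (Theorem 4.2). Section 5 shows that no counterexample has fewer nodes or fewer arcs than $\mathcal B$ (Theorem 5.1).

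**1.4. What is not claimed.** The falsity of the conjecture and the instance $\mathcal C$ are due to [2]. The criterion of [1] and its integer program are unaffected. We do not show that the sets in Theorem 4.2 occur during a run of the identification algorithm.

## 2. The linear program

An *instance* consists of a finite directed graph $G=(V,D)$, a subgraph $G_1=(V,D_1)$, disjoint sets of *targets* $Z,P\subseteq V$, and a set of *sources* $Y_\mathrm{a}\subseteq V$. If $u\to v\in D$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$.

Add two nodes $s,t$, an arc $s\to y$ for each source $y$, and an arc $v\to t$ for each target $v$. For a weight vector $g$ on the arcs of the enlarged graph, let $g(v)$ be the total weight entering $v$. The program of [1, Section 4.1], as recalled in [2, Section 2], is to maximise

$$\sum_{z\in Z}f^1_{zt}+\sum_{p\in P}f_{pt}\tag{1}$$

over pairs of weight vectors $(f,f^1)$ subject to the following constraints.

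- (i) Both $f$ and $f^1$ are nonnegative.
- (ii) For $g\in\{f,f^1\}$ and $v\in V$, the total $g$-weight leaving $v$ equals $g(v)$, and $g(v)\le1$.
- (iii) The vector $f^1$ vanishes on $D\setminus D_1$ and on the arcs $p\to t$ with $p\in P$.
- (iv) For every $v\in V$, $f(v)+f^1(v)\le1$.

Write $\mathrm{val}$ for the optimum and $\mathrm{val}_{\mathbb Z}$ for the optimum over integer points. By (i) and (ii), every coordinate of a feasible point lies in $[0,1]$. So (1) is at most $|Z|+|P|$, with equality exactly when all its terms equal 1. The conjecture states that

$$\mathrm{val}=|Z|+|P|\quad\Longrightarrow\quad\mathrm{val}_{\mathbb Z}=|Z|+|P|.$$

A *route* is a directed path from $Y_\mathrm{a}$ to $P$ in $G$, or from $Y_\mathrm{a}$ to $Z$ in $G_1$. Paths do not repeat nodes and may consist of a single node. When routes carry weights, the *load* of a node is the total weight of the routes containing it.

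**Lemma 2.1.** *Nonnegative weights on routes, with all loads at most 1, define a feasible point whose objective is the sum of the weights.*

*Proof.* Extend each route by $s$ and $t$ and send its weight along it, in $f^1$ if it ends in $Z$ and in $f$ if it ends in $P$. Nonnegativity, conservation and (iii) hold by construction. The load of $v$ is $f(v)+f^1(v)$, so the capacity constraints hold. Each route contributes its weight to (1). □

## 3. The counterexample

**3.1. The instance.** The instance $\mathcal B$ has

$$V=\{x,y_1,y_2,w_1,w_2,z,p_1,p_2\},\qquad Y_\mathrm{a}=\{x,y_1,y_2\},\qquad Z=\{z\},\qquad P=\{p_1,p_2\},$$

$$D_1=\{y_i\to w_i,\ w_i\to z: i=1,2\},\qquad D\setminus D_1=\{x\to w_i,\ w_i\to p_i,\ y_i\to p_i: i=1,2\}.$$

```
 y1 ====> w1 ====> z <==== w2 <==== y2
  \      /  ^             ^  \      /
   v    v    \           /    v    v
     p1       '--- x ---'       p2
```

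Figure 1. The instance $\mathcal B$. Double arrows are the arcs of $D_1$.

**3.2. The relaxation has value three.**

**Theorem 3.1.** *We have $\mathrm{val}(\mathcal B)=|Z|+|P|=3$, attained at a half-integral point.*

*Proof.* Each node lies on exactly two of the six routes

$$y_i\to w_i\to z,\qquad y_i\to p_i,\qquad x\to w_i\to p_i\qquad(i=1,2).$$

Give each route weight $1/2$ and apply Lemma 2.1. □

**3.3. The integer optimum is two.**

**Theorem 3.2.** *We have $\mathrm{val}_{\mathbb Z}(\mathcal B)=2$.*

*Proof.* Take an integer feasible point with $f^1_{zt}=1$. Then $f^1_{w_iz}=1$ for some $i$. Since $f^1_{xw_i}=0$ by (iii), conservation gives $f^1_{y_iw_i}=1$. By (iv), $f(y_i)=f(w_i)=0$. Every arc into $p_i$ comes from $y_i$ or $w_i$, so $f_{p_it}=0$.

Thus the three terms of (1) cannot all be 1 at an integer point. The disjoint routes $y_1\to p_1$ and $y_2\to p_2$, each with weight 1, attain the value 2. □

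**Theorem 3.3.** *The implication conjectured in* [1, Conjecture 4.3] *fails for the eight-node instance $\mathcal B$. Its relaxation attains $|Z|+|P|$ at a half-integral point, and its integer optimum is $|Z|+|P|-1$.*

*Proof.* These are Theorems 3.1 and 3.2. □

## 4. The same argument on two other instances

Both proofs below trace $f^1$ backwards from the target in $Z$ and then apply (iv). They also use an immediate consequence of (i) and (ii): if $v\notin Y_\mathrm{a}$ and $f(u)=0$ for every parent $u$ of $v$, then $f(v)=0$.

**4.1. The original instance.** The instance $\mathcal C$ of [2] has $Y_\mathrm{a}=\{s_1,s_2\}$, $Z=\{z\}$ and $P=\{p\}$. Its graph is the union of the four routes

$$R_i:\ s_1\to w_{i1}\to w_{i2}\to z,\qquad Q_j:\ s_2\to w_{1j}\to w_{2j}\to p\qquad(i,j\in\{1,2\}),$$

and $D_1$ consists of the arcs of $R_1$ and $R_2$.

**Theorem 4.1** ([2, Theorems 3.1–3.3])**.** *We have $\mathrm{val}(\mathcal C)=|Z|+|P|=2$, attained at a half-integral point, and $\mathrm{val}_{\mathbb Z}(\mathcal C)=1$.*

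*Proof.* Each node lies on two of the four routes, so weight $1/2$ on each gives the value 2. Weight 1 on a single route gives an integer point of value 1.

If an integer feasible point has $f^1_{zt}=1$, then by (ii) and (iii) $f^1=1$ along some $R_i$. Hence $f(s_1)=f(w_{i1})=f(w_{i2})=0$. It follows that $f(w_{21})=f(w_{22})=0$. This is immediate for $i=2$. For $i=1$ it holds because the parents of $w_{21}$ are $s_1,w_{11}$, and those of $w_{22}$ are $w_{21},w_{12}$. As $w_{21}$ and $w_{22}$ are the parents of $p$, we get $f_{pt}=0$. □

**4.2. A two-layer instance.** We recall the construction of [1, Section 4.2] from the description in [2, Section 6.1]. Start with a directed graph $H$ whose nodes are marked observed or latent. Its *two-layer graph* has two nodes $v,v'$ for each node $v$ of $H$, and the following arcs:

- $v\to v'$ for each node $v$ of $H$;
- $v\to h$ for each arc $h\to v$ of $H$ with $h$ latent;
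- $u'\to v'$ for each arc $u\to v$ of $H$.

The subgraph $G_1$ omits exactly the arcs $u'\to v'$ with $u$ observed.

Whether the conjecture fails on such graphs is asked in [2, Section 6.1]. We place the targets in the primed layer, where paths representing treks end. They are described as unprimed in [2], but no arc enters an unprimed observed node, so under that reading the conjecture would hold trivially.

**Theorem 4.2.** *Let $H$ have latent nodes $w_1,w_2$, observed nodes $x,y_1,y_2,z,p_1,p_2$, and arcs*

$$w_i\to y_i,\quad w_i\to z,\quad w_i\to p_i,\quad x\to w_i,\quad y_i\to p_i\qquad(i=1,2).$$

*On its two-layer graph, with $Y_\mathrm{a}=\{x,y_1,y_2\}$, $Z=\{z'\}$ and $P=\{p_1',p_2'\}$, we have $\mathrm{val}=3$ and $\mathrm{val}_{\mathbb Z}=2$.*

*Proof.* Each node lies on at most two of the six routes

$$y_i\to w_i\to w_i'\to z',\qquad y_i\to y_i'\to p_i',\qquad x\to x'\to w_i'\to p_i',$$

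so $\mathrm{val}=3$. The two routes of the middle type are disjoint, so $\mathrm{val}_{\mathbb Z}\ge2$.

The unprimed nodes $z,p_1,p_2$ have no entering arcs and carry no flow. An integer feasible point with $f^1_{z't}=1$ therefore has $f^1=1$ along $y_i\to w_i\to w_i'\to z'$ for some $i$. Then $f(y_i)=f(w_i')=0$, and hence $f(y_i')=0$. The parents of $p_i'$ are $p_i,w_i',y_i'$, so $f_{p_i't}=0$. □

## 5. No counterexample is smaller

An enumeration in [2, Section 5.1] excludes fewer than eight nodes when $|Z|=|P|=1$ and the fractional optimum consists of four paths of weight $1/2$. The bound below has no such restriction. It is not needed for Sections 3 and 4.

We use two standard facts.

- *Flow decomposition* [4, Section 3.5]. Suppose no arc enters $s$ or leaves $t$. Then a nonnegative flow conserved at all other nodes is a nonnegative combination of directed $s$–$t$ paths and directed cycles.
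- *The bipartite matching polytope* [5, Chapter 18]. Nonnegative edge weights on a bipartite multigraph, with total at most 1 at each vertex, form a convex combination of incidence vectors of matchings.

**Theorem 5.1.** *Every instance with $\mathrm{val}=|Z|+|P|>\mathrm{val}_{\mathbb Z}$ has $|V|\ge8$ and $|D|\ge10$.*

*Proof.* A *packing* is a family of positively weighted routes with all loads at most 1 and with total weight 1 ending at each target. A *linkage* is a family of vertex-disjoint routes, one ending at each target. Call an instance *bad* if it has a packing but no linkage.

An instance as in the theorem is bad. To obtain a packing, decompose an optimal pair $(f,f^1)$ and keep the paths that contribute to (1). A linkage is excluded by Lemma 2.1. It therefore suffices to prove the bounds for a *minimal* bad instance, meaning that no bad instance has at most as many nodes and at most as many arcs, with one of the two numbers smaller.

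*Step 1: normalisation.* Fix a packing and shorten each route so that it starts at its last source. A target receives load 1 from the routes ending there, so it lies on no other route of the packing. By minimality, every node and arc lies on a route of the packing. Hence no arc enters a source or leaves a target. A node that was both would be isolated and could be deleted.

So $V$ is the disjoint union of $Y_\mathrm{a}$, the set $T=Z\cup P$, and a set $W$ of *inner* nodes. Put $k=|T|$ and $m=|W|$. The packing has total weight $k$, so $|Y_\mathrm{a}|\ge k$. Also $k\ge2$, since otherwise a linkage exists.

*Step 2: each $v\in W\cup T$ has at least two parents.* It has at least one, since it lies on a route. Suppose $u$ is the only one.

If $v\in T$, delete $v$ and make $u$ a target of the same kind. Truncating the routes to $v$ gives a packing of the new instance. Any linkage of the new instance would extend along $u\to v$, an arc that lies in $D_1$ if $v\in Z$.

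If $v\in W$, delete $v$ and, for each former arc $v\to w$, put $u\to w$ into $D$. Put it into $D_1$ as well if $u\to v$ and $v\to w$ were both in $D_1$. Skipping $v$ gives a packing of the new instance. A linkage there would use at most one arc out of $u$, and reinserting $v$ if necessary would give a linkage of the old instance.

Both cases contradict minimality. Consequently

$$|D|\ge2(k+m),\qquad |V|=|Y_\mathrm{a}|+k+m\ge2k+m.\tag{2}$$

*Step 3: averaging.* Regard each route of the packing as an edge joining its source to its target. The weights are a convex combination of matchings, and each of these matchings covers $T$, because each target has total weight 1. We thus obtain a random selection of $k$ routes, with distinct sources and distinct targets, in which each route appears with probability equal to its weight.

Let $N$ count the inner nodes on the selected routes, with multiplicity. Its expectation is the total load on $W$, so $\mathbb E N\le m$. No selection is a linkage, so two selected routes always share an inner node. Hence $N\ge2$, and $m\ge2$. If $k\ge3$, the theorem follows from (2).

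*Step 4: two targets.* Let $k=2$. Write $T=\{p,q\}$ so that every path from a source to $p$ is a route. This is possible: choose $p\in P$ if $P\ne\emptyset$, and note that otherwise $D=D_1$. We claim:

$(*)$ *No inner node is both a parent of $p$ and a child of two sources.*

Suppose $a$ is such a node. It lies on a route of the packing to $p$, so by the load bound some route $Q$ of the packing to $q$ avoids $a$. Since $Q$ contains just one source, some route $y\to a\to p$ is disjoint from $Q$. This gives a linkage, a contradiction.

A selection with $N=2$ would consist of routes $y\to a\to p$ and $\tilde y\to a\to q$ with $y\ne\tilde y$, contrary to $(*)$. So $N\ge3$ always, and $m\ge3$. By (2), $|D|\ge10$, and $|V|\ge8$ unless $m=3$ and $|Y_\mathrm{a}|=2$.

*Step 5: seven nodes.* Suppose $k=2$, $m=3$ and $Y_\mathrm{a}=\{y_1,y_2\}$. Then $N=3$ always, and both sources have load 1. Every route of the packing occurs in a selection and so contains an inner node. Hence no arc joins a source to a target.

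Each source has at least two children. Indeed, an only child would receive load 1 from that source and could have no second parent, contrary to Step 2. The sources therefore have a common child $c\in W$. By $(*)$ and Step 2, the parents of $p$ are the other two inner nodes, and neither is a child of both sources. Label them $a_1,a_2$ so that the children of $y_i$ are $a_i$ and $c$.

Let $\{i,j\}=\{1,2\}$. Every route from $y_i$ to $q$ must meet the route $y_j\to a_j\to p$, so it contains $a_j$. As $a_j$ is not a child of $y_i$, it has at least two inner nodes. Since $N=3$, every route of the packing to $q$ has exactly two inner nodes, and every route of the packing to $p$ has exactly one and so avoids $c$.

The arcs $y_1\to c$ and $y_2\to c$ therefore lie on routes of the packing to $q$. These must be

$$y_1\to c\to a_2\to q\qquad\text{and}\qquad y_2\to c\to a_1\to q.$$

Then $y_1\to c\to a_1\to q$ is also a route, and it is disjoint from $y_2\to a_2\to p$. This contradiction completes the proof. □

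## 6. What remains open

**6.1. The sets chosen by the algorithm.** In Theorem 4.2 we chose the sources and targets freely. The algorithm of [1] derives them from the model and from the effects it has already identified. We have not determined whether those additional constraints rule out a gap.

**6.2. Two targets.** By Theorems 4.1 and 5.1, the least number of arcs in a counterexample with $|Z|+|P|=2$ is ten, eleven or twelve. We have not determined which.

## 7. Verification

All proofs above are by hand, and none has been formalised. Theorems 3.1–3.3, 4.1 and 4.2 use only the constraints (i)–(iv) and Lemma 2.1. Theorem 5.1 also uses the two textbook facts stated before it. No proof relies on a theorem of [1] or [2].
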